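# On the Guaranteed Gain of Adaptive Ridge Classification Rules

Claude

*Autonomous unpublished manuscript*

An observation is to be assigned to one of two equally likely $p$-variate normal populations, $p\ge2$, with a common unknown covariance matrix, using $n$ training observations from each. Adaptive ridge rules beat the usual linear discriminant rule at many parameter values. This article asks how much improvement can be guaranteed over all pairs of populations at a given Mahalanobis distance $\Delta>0$.

If the ridge parameter is confined to $[0,1]$, as in Loh (1993), the answer is zero. This holds for every choice of the parameter based on the training data, and for every $n$ at which the usual rule is defined. For unrestricted rules, which may depend on $\Delta$, the answer is asymptotic to an explicit constant times $n^{-3}$, with $p$ and $\Delta$ fixed. A closed form ridge rule whose parameter may be negative attains, in the limit, the fraction $3/(p+1)$ of this amount. The fraction is the best possible for ridge rules when $p=2$ or $p\ge6$, and is within a factor $16/15$ of the best possible when $p=3,4,5$.

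*Some key words:* Linear discriminant analysis; Ridge classification rules; Error rate; Minimax lower bound; Triangular group; Negative ridge parameter.

## 1 Introduction

Let independent training samples of size $n$ be drawn from $N_p(\mu^{(1)},\Sigma)$ and $N_p(\mu^{(2)},\Sigma)$, where $\Sigma$ is nonsingular and $2\le p\le 2n-2$. Write $d$ for the difference of the two sample means, $\bar X$ for their average and $S$ for the pooled unbiased covariance estimate. A further observation $X$ comes from either population with probability $1/2$. A ridge rule assigns $X$ to the first population when
$$(X-\bar X)'\Big[(1-\hat\lambda)S+\frac{\hat\lambda}{p}(\mathrm{tr}S)I\Big]^{-1}d\ \ge 0,\tag{1}$$
where $\hat\lambda$ is a measurable function of the training samples. The choice $\hat\lambda=0$ gives the usual rule of Anderson (1951).

Rules of this kind go back to DiPillo (1976) and Friedman (1989). Loh (1993) expanded their error rate for constant $\hat\lambda$ and found the optimal constant. Where his formula is finite and positive, this constant lowers the error rate by an amount of order $n^{-2}$. He estimated it by substitution and truncated the estimate to $[0,1]$. In his simulations, all with equal sample sizes, this rule and its cross-validated and bootstrapped competitors gain at some parameter values and lose at others. We ask whether a better choice of $\hat\lambda$, or a different rule altogether, can gain at all of them, and by how much.

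Let $\Theta_\Delta$ be the set of $\theta=(\mu^{(1)},\mu^{(2)},\Sigma)$ whose Mahalanobis distance $\Delta_1$ equals $\Delta>0$. Let $R(\psi,\theta)$ be the expected error rate of a rule $\psi$. The usual rule has a constant error rate $R_n(\Delta)$ on $\Theta_\Delta$. The *guaranteed gain* of a class $\mathcal C$ of rules is
$$G_n(\mathcal C)=R_n(\Delta)-\inf_{\psi\in\mathcal C}\ \sup_{\theta\in\Theta_\Delta}R(\psi,\theta).\tag{2}$$
We consider three classes, whose members may depend on $n$, $p$ and $\Delta$:

- $\mathcal C_+$, the rules (1) with $0\le\hat\lambda\le1$;
- $\mathcal C_\pm$, the rules (1) with $\hat\lambda\le1$ and a positive definite matrix in brackets;
- $\mathcal C_{all}$, all rules, including nonlinear and randomized ones.

With $\phi$ and $\Phi$ the standard normal density and distribution function, put
$$\gamma=\frac{\Delta^2}{4},\qquad c_\Delta=\frac{\phi(\Delta/2)}{\Delta(1+\gamma)(2+\gamma)}.\tag{3}$$
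Limits are taken as $n\to\infty$ with $p$ and $\Delta$ fixed.

**Theorem 1** *For all $\Delta>0$ and $2\le p\le 2n-2$, we have $G_n(\mathcal C_+)=0$.*

**Theorem 2** *For all $\Delta>0$ and $p\ge2$,*
$$n^3G_n(\mathcal C_{all})\to c_\Delta\,\frac{p(p^2-1)}{12(p+2)},$$
*and the limit is attained by a sequence of linear rules.*

**Theorem 3** *Let $\Delta>0$. If $p=2$ or $p\ge6$, then*
$$\frac{G_n(\mathcal C_\pm)}{G_n(\mathcal C_{all})}\to\frac{3}{p+1}.$$
*If $p=3,4,5$, every limit point of this ratio lies between $\frac3{p+1}$ and $\frac3{p+1}\{1+\frac{2(p-2)}{3p(p+1)}\}$. The factor in braces is at most $16/15$.*

Only a lower bound on the distance needs to be specified.

**Corollary 1** *Theorems 2 and 3 remain true if the supremum in (2) is taken over all $\theta$ with $\Delta_1\ge\Delta$.*

The ridge rule behind Theorem 3 is as follows. Let $S_0=(n-1)S/n$, $\Gamma=S_0+dd'/4$, and
$$z=\frac{d'\Gamma^{-2}d}{(d'\Gamma^{-1}d)\,\mathrm{tr}\Gamma^{-1}},\qquad 
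\zeta=\log\frac{d'S^{-1}d}{\Delta^2}-\frac1n\Big\{\frac{p-2}{2\gamma}+\frac p2-\frac1{\gamma(1+\gamma)}\Big\}.\tag{4}$$
Use the matrix $S_0+\hat\kappa I$ in (1), where $\hat\kappa=0$ if $|\zeta|>1$ and otherwise
$$\hat\kappa=\frac{p}{2(1+\gamma)(2+\gamma)\,n\,\mathrm{tr}\Gamma^{-1}}\Big\{\zeta+\frac{p-1-pz}{2(p+2)(1+\gamma)n}\Big\}.\tag{5}$$
To leading order, the ridge is positive when the sample distance exceeds $\Delta$ and negative when it falls short.

The closest finite sample results concern the maximum likelihood rule, which is the usual rule when the sample sizes are equal. Das Gupta (1965) proved its optimality within a class of invariant rules, and Kiefer and Schwartz (1965) gave a Bayes proof of admissibility. Rodriguez (1988) studied the admissibility of ridge rules. Higher order expansions for particular families of rules appear in Okamoto (1963), Memon and Okamoto (1971) and Loh (1995, 1997). For growing dimension, Dobriban and Wager (2018) give limiting error rates of ridge rules, and Cai and Zhang (2019) give minimax rates under sparsity. We know of no earlier evaluation of (2) for the three classes above.

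Several of our tools are borrowed. The triangular weights $\rho_i$ below come from the covariance estimator of James and Stein (1961). The reduction by the triangular group follows the treatment of Hotelling's test by Giri, Kiefer and Stein (1963). The use of smooth priors for higher order minimax bounds is in the spirit of Levit (1980). Kobak, Lomond and Sanchez (2020) observed that a negative ridge parameter can help in high dimensional regression.

Section 2 constructs the rules and Section 3 proves the lower bounds on the maximal error rate. One approximation is deferred to the Appendix.

## 2 Asymptotic Error Rate Expansion

Choose $L$ with $LL'=\Gamma$, and put $u=L^{-1}d/2$ and $\omega=u/|u|$. Then $|u|$ is an increasing function of $d'S^{-1}d$, and the usual rule is based on the sign of $\omega'L^{-1}(X-\bar X)$.

A *field* $Y$ assigns to each nonsingular $L$ and unit vector $\omega$ a vector $Y(L,\omega)\perp\omega$. We require two properties:

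- $Y(LO,O'\omega)=O'Y(L,\omega)$ for orthogonal $O$, so that the choice of $L$ is immaterial;
- the map $(g,\omega)\mapsto Y(Lg,\omega)$ and each of its derivatives are bounded, uniformly in $L$, for $g$ in any compact set of nonsingular matrices.

The symbols $\nabla$ and $\mathrm{div}$ denote gradient and divergence on the unit sphere, with $L$ fixed. For a scalar function $f$ define
$$\mathcal Hf(L,\omega)=\frac{d}{dt}f\big(L(I+t\omega\omega'/2),\omega\big)\Big|_{t=0}.$$

**Lemma 1** *Let $Y$ and $Z$ be fields, and let $\psi$ be based on the sign of $(\omega+v)'L^{-1}(X-\bar X)$. Here $v\perp\omega$ depends only on $(d,S)$, vanishes if $|\zeta|>1$, and otherwise satisfies*
$$v=\frac1{(1+\gamma)(2+\gamma)}\Big\{\frac{\zeta Y}{n}+\frac{Z}{(1+\gamma)n^2}\Big\}+O(\zeta^2n^{-2}+n^{-4}).\tag{6}$$
*Then, uniformly in $\theta\in\Theta_\Delta$ and locally uniformly in $\Delta$,*
$$R(\psi,\theta)-R_n(\Delta)=c_\Delta n^{-3}\big(\mathcal H\,\mathrm{div}Y+|Y|^2+\mathrm{div}Z\big)+O(n^{-7/2}),\tag{7}$$
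*where the right side is evaluated at $(d,S_0)=(\mu^{(1)}-\mu^{(2)},\Sigma)$.*

*Proof.* A linear change of coordinates replaces $Y(L,\omega)$ by $Y(g_0L,\omega)$. This preserves the assumed bounds and commutes with $\mathrm{div}$ and $\mathcal H$. So we may take $\Sigma=I$ and $\mu^{(1)}-\mu^{(2)}=\Delta e_1$.

Since $\bar X$ is independent of $(d,S)$, the error rate given $(d,S)$ is $\ell(\omega+v)$, where
$$\ell(\omega)=\Phi\Big(-\frac{\Delta_*w_1}{2|w|}\Big),\qquad w=(L')^{-1}\omega,\qquad \Delta_*=\Delta\Big(1+\frac1{2n}\Big)^{-1/2}.$$
The derivatives of $\ell$ outside the unit ball are bounded by powers of the condition number of $L$. Every fixed moment of $\|L\|+\|L^{-1}\|$ stays bounded, and $E|v|^j=O(n^{-3j/2})$. Hence
$$R(\psi,\theta)-R_n(\Delta)=E\,v'\nabla\ell+\tfrac12E\,v'\ell''v+O(n^{-9/2}).\tag{8}$$

Put $\Omega=(L'L)^{-1}$. Differentiation gives $\nabla\ell=-PL'e_1$, where
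$$P=\frac{\Delta_*}{2|w|}\,\phi\Big(\frac{\Delta_*w_1}{2|w|}\Big)\Big(\Omega-\frac{\Omega\omega\omega'\Omega}{\omega'\Omega\omega}\Big),\qquad P\omega=0 .$$
Given $\Gamma$ and $|u|$, the density of $\omega$ is proportional to $\exp(n\Delta|u|\,e_1'L\omega)$. Integration by parts on the sphere therefore yields
$$E\big(Y'\nabla\ell\mid\Gamma,|u|\big)=\frac1nE\big(\Psi_Y\mid\Gamma,|u|\big),\qquad \Psi_Y=\frac{\mathrm{div}(PY)}{\Delta|u|}.\tag{9}$$
The factors $\zeta$ and $1\{|\zeta|\le1\}$ are constant under this conditioning.

We evaluate $\Psi_Y$ at $d=d_1e_1$, $d_1>0$, and $L=\mathrm{diag}(\sqrt g,1,\dots,1)$. There
$$P=\tfrac12\Delta_*\phi(\Delta_*/2)\sqrt g\,(I-e_1e_1'),\qquad |u|=\frac{d_1}{2\sqrt g}.$$
The terms of $\mathrm{div}(PY)$ in which $P$ is differentiated vanish, because $P(O\omega)=OP(\omega)O$ for $O=\mathrm{diag}(1,-1,\dots,-1)$. Thus
$$\Psi_Y=\frac{\Delta_*}{\Delta}\,\phi(\Delta_*/2)\,\frac g{d_1}\,\mathrm{div}Y.\tag{10}$$
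The population values are $d_1=\Delta$ and $g=1+\gamma$.

Now $d\sim N_p(\Delta e_1,2I/n)$, and $d'S^{-1}d$ is distributed as $(2n-2)|d|^2/\chi^2_{2n-p-1}$ with an independent denominator. Taylor expansion gives, with errors $O(n^{-3/2})$,
$$E\zeta=\frac1{n\gamma(1+\gamma)},\quad E\zeta^2=\frac{2+\gamma}{n\gamma},\quad E\zeta(d-\Delta e_1)=\frac{4e_1}{n\Delta},\quad E\zeta(S_0-I)=-\frac{e_1e_1'}n.\tag{11}$$
Moving $(d,S_0)$ in the direction $(4e_1/\Delta,-e_1e_1')$ keeps (10) valid and increases $g$ at unit rate. The derivative of $\log(g/d_1)$ is then $-1/\{\gamma(1+\gamma)\}$, and that of $\mathrm{div}Y$ is $\mathcal H\,\mathrm{div}Y/(1+\gamma)$.

Expand $\Psi_Y$ to first order about the population value. The contribution from outside a fixed neighborhood is smaller than any power of $n$. The derivative of $g/d_1$ cancels the term in $E\zeta$, so
$$E\big(\zeta\Psi_Y;\,|\zeta|\le1\big)=\frac{\phi(\Delta/2)}{n\Delta}\,\mathcal H\,\mathrm{div}Y+O(n^{-3/2}),$$
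$$E\big(\Psi_Z;\,|\zeta|\le1\big)=\frac{(1+\gamma)\phi(\Delta/2)}{\Delta}\,\mathrm{div}Z+O(n^{-1/2}).$$
At the population value, $\nabla\ell=0$ and $v'\ell''v=\frac12\Delta_*\phi(\Delta_*/2)(1+\gamma)|v|^2$. In particular $E|\nabla\ell|^2=O(n^{-1})$, so the remainder in (6) contributes $O(n^{-7/2})$. Substitution in (8), using (9) and (11), proves (7). $\square$

*The ridge rule.* Let $A=L^{-1}(L')^{-1}/\mathrm{tr}\Gamma^{-1}$, so that $\mathrm{tr}A=1$ and $z=\omega'A\omega$. Then $V=A\omega-z\omega$ is a field, and
$$\mathrm{div}V=1-pz,\qquad\nabla z=2V,\qquad \mathcal Hz=-z(1-z),\qquad|V|^2\le z(1-z).$$
The inequality holds because $A^2\le A$.

Put $t=\hat\kappa\,\mathrm{tr}\Gamma^{-1}=O(1/n)$. When $|\zeta|\le1$, the matrix $\Gamma$ is at most a constant multiple of $S_0$. So $S_0+\hat\kappa I$ is positive definite for large $n$, and rule (5) belongs to $\mathcal C_\pm$. The vector $L'(S_0+\hat\kappa I)^{-1}d$ is a positive multiple of $(I+tA)^{-1}\omega$, and hence of $\omega-tV+O(t^2)$. Thus (6) holds with
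$$Y=-\frac p2V,\qquad Z=-\frac{p(p-1-pz)}{4(p+2)}V.$$
Since $(p-1-pz)(1-pz)=p-1-p^2z(1-z)$, we obtain
$$\mathcal H\,\mathrm{div}Y+|Y|^2+\mathrm{div}Z=-\frac{p(p-1)}{4(p+2)}-\frac{p^2(p+4)}{4(p+2)}\big\{z(1-z)-|V|^2\big\}.$$
Lemma 1 now gives
$$\liminf n^3G_n(\mathcal C_\pm)\ge c_\Delta\frac{p(p-1)}{4(p+2)}.\tag{12}$$

*The optimal rule.* From here on $L$ is the lower triangular Cholesky factor of $\Gamma$. A field specified for this $L$ extends to the other roots by orthogonal equivariance. Put
$$\rho_i=\frac{p+1-2i}2,\qquad q(\omega)=\sum_i\rho_i\omega_i^2,\qquad H_i(\omega)=\frac12\Big(\sum_{l>i}\omega_l^2-\sum_{l<i}\omega_l^2\Big).$$
The Cholesky factor of $I+t\omega\omega'$ is $I+tT+O(t^2)$, where $T$ is the lower triangle of $\omega\omega'$ with its diagonal halved. Moreover
$$(T\omega)_i=\omega_i(\tfrac12-H_i),\qquad (T'\omega)_i=\omega_i(\tfrac12+H_i).\tag{13}$$
So on functions of $\omega$ alone, $\mathcal H$ is differentiation along the tangent vector field $(H_i\omega_i)_{i\le p}$. The divergence of this vector field is $\sum_iH_i=-q$.

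Let $\langle\cdot\rangle$ denote the uniform average on the sphere. As $q$ is a spherical harmonic of degree two,
$$\mathrm{div}\nabla q=-2pq,\qquad\langle\mathcal Hq\rangle=\langle q^2\rangle=\frac{p^2-1}{6(p+2)},\qquad\langle|\nabla q|^2\rangle=2p\langle q^2\rangle.\tag{14}$$
Take $Y=\nabla q/2$. Then $f=\mathcal H\,\mathrm{div}Y+|Y|^2$ is a polynomial in $\omega$ with average $-p\langle q^2\rangle/2$. Solving Poisson's equation on the sphere gives a polynomial gradient field $Z$ with $\mathrm{div}Z=\langle f\rangle-f$. By Lemma 1,
$$\liminf n^3G_n(\mathcal C_{all})\ge c_\Delta\frac{p(p^2-1)}{12(p+2)}.\tag{15}$$

## 3 Lower Bounds for the Error Rate

*Reduction by invariance.* Put $N=2n$, $k^2=1/(N+1)$, $y=(1+1/N)^{-1/2}(X-\bar X)$ and $x=L^{-1}y$. The pair $(u,x)$ is a maximal invariant of $(\bar X,d,S,X)$ under translations and lower triangular maps with positive diagonal. Let $C$ be the Cholesky factor of $I+xx'/N$, and set
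$$u_\pm=(1+k^2)^{-1/2}\,C^{-1}\big(u\pm kx/\sqrt N\big).\tag{16}$$
Since $C'^{-1}C^{-1}x=x/(1+|x|^2/N)$, the difference $|u_+|^2-|u_-|^2$ has the sign of $u'x$.

Take $\Sigma=I$ and $\eta=\{(1+k^2)n/2\}^{1/2}(\mu^{(1)}-\mu^{(2)})$. On $\Theta_\Delta$ we have $|\eta|^2=\tau$, where $\tau=(1+k^2)N\gamma$.

The matrix $B=\sqrt N LC$ is the Cholesky factor of $N\Gamma+yy'$. When $\eta=0$, the matrix $BB'$ is Wishart $W_p(N,I)$, and $B$ is independent of $(u,x)$ by Basu's theorem. Let $f_0$ be the density of $(u,x)$ in that case. The likelihood ratio of $(d,S,y)$ with respect to $\eta=0$ is $\exp(\eta'Bu_\pm-\tau/2)$, where the sign indicates the population of $X$. Under a prior $\pi$ on $\{|\eta|^2=\tau\}$, the two densities of $(u,x)$ are therefore $f_0F(u_\pm)$, where
$$F(u)=\int E\exp(\eta'Bu-\tau/2)\,\pi(d\eta).$$
Here $B$ has its distribution under $\eta=0$. Write
$$s(u,x)=\tfrac12f_0(u,x)\{F(u_+)-F(u_-)\}.$$

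Let $\mathcal P(u)$ consist of the nonzero vectors
$$(u_1,\dots,u_{j-1},tu_j,0,\dots,0)',\qquad1\le j\le p,\quad0\le t\le1.\tag{17}$$
When the class is $\mathcal C_\pm$, we also allow $t>1$ for $j=p$. The vectors with a given $j$ form the $j$th *segment*.

**Lemma 2** *For every prior $\pi$ and each of the three classes,*
$$G_n(\mathcal C)\le\int\sup_\psi\int\big[\psi(x)-1\{u'x\ge0\}\big]\,s(u,x)\,dx\,du.\tag{18}$$
*For $\mathcal C_{all}$ the supremum is over measurable $\psi$ with values in $[0,1]$. For the ridge classes it is over $\psi(x)=1\{w'x\ge0\}$ with $w\in\mathcal P(u)$.*

*Proof.* By sufficiency, a rule may be regarded as a function of $(\bar X,d,S,X)$ with values in $[0,1]$. These functions form a weak* compact set, on which each error rate is continuous and affine.

Fix a ridge rule and apply it to the data multiplied by $E_m^{-1/2}$, where $E_m=\mathrm{diag}(1,m,\dots,m^{p-1})$. The resulting rule $\psi_m$ has the same maximal error rate on $\Theta_\Delta$. Given $(\bar X,d,S)$, it is a mixture of indicators $1\{w'x\ge0\}$ with
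$$w=L'(\Gamma+\kappa E_m)^{-1}d,\qquad S_0+\kappa E_m>0,$$
the limiting direction for $\kappa=\infty$ being included.

Suppose that all $u_i\neq0$. Let $m\to\infty$, with $\kappa$ depending on $m$, along a subsequence on which each $\kappa m^{i-1}$ has a finite or infinite limit.

- If all the limits are infinite, the direction of $w$ tends to that of $u_1e_1$.
- Otherwise let $j$ be the last index with a finite limit $\kappa_*$. The earlier limits are zero, and $w$ tends to (17) with $1/t=1+\kappa_*/L_{jj}^2$.
- A negative $\kappa_*$ can occur only for $\mathcal C_\pm$ and $j=p$. In that case $\Gamma+\kappa_*e_pe_p'\ge dd'/4$, which gives $1/t\ge u_p^2>0$.

By Fatou's lemma, every weak* limit point $\psi$ of $\psi_m$ satisfies
$$\int\psi f\le\int\sup_{w\in\mathcal P(u)}\Big(\int1\{w'x\ge0\}f\,dX\Big)\,d(\bar X,d,S)\quad\text{for all integrable }f.\tag{19}$$

Consider the rules that satisfy (19) and whose maximal error rate is at most that of the given rule. They form a nonempty, convex, weak* compact set, which is stable under the group above. The group is solvable, so the Markov–Kakutani theorem, applied along its derived series, gives a fixed point. The fixed point agrees almost everywhere with a function $\psi(u,x)$ (Lehmann and Romano 2005, Theorem 6.5.1).

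The average gain of this rule under $\pi$ is $\iint[\psi-1\{u'x\ge0\}]\,s$. To obtain (18), apply (19) in the coordinates $(\bar X,L,u,x)$, with $f$ equal to $s$ times a probability density in $(\bar X,L)$. For $\mathcal C_{all}$ only the fixed point step is needed. $\square$

*Proof of Theorem 1.* Let $\pi$ put mass $1/2$ on each of $\pm\sqrt\tau e_p$. The last row of $B$ has independent entries. The first $p-1$ are standard normal, and $B_{pp}^2\sim\chi^2_{N-p+1}$. Expanding $E\cosh(\sqrt\tau B_{pp}u_p)$ in series gives
$$F(u)=e^{\tau(|u|^2-1)/2}\sum_{j\ge0}e^{-\tau u_p^2/2}\,\frac{(\tau u_p^2/2)^j}{j!}\,\frac{((N-p+1)/2)_j}{(1/2)_j},$$
where $(\cdot)_j$ is the rising factorial. The sum is the Poisson expectation of an increasing sequence. So $F$ is increasing in each of the two arguments $|u|^2$ and $u_p^2$.

Let $w$ lie on the last segment. Then $w'x$ is a convex combination of $u'x$ and $\sum_{i<p}u_ix_i$. Where $w'x$ and $u'x$ have opposite signs, these two quantities also have opposite signs. Because $C$ is triangular, $\sum_{i<p}(u_{+,i}^2-u_{-,i}^2)$ has the sign of $\sum_{i<p}u_ix_i$. It follows that both $|u_+|^2-|u_-|^2$ and $u_{+,p}^2-u_{-,p}^2$ have the sign of $u'x$. So does $s$, and the inner integral in (18) is at most zero.

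On every other segment $w_p=0$. Under this prior, $(u,x_1,\dots,x_{p-1})$ has the same law for both populations of $X$. Hence $\int1\{w'x\ge0\}s\,dx=0$, exactly as for $j=p$, $t=0$, a case already covered. Thus $G_n(\mathcal C_+)\le0$, and the usual rule gives equality. $\square$

*Smooth priors.* The notation $\tilde O$ suppresses powers of $\log n$. Let $\sigma(\omega)$ be 1-Lipschitz with $n^{-2/5}\le\sigma\le2$. Let $a(\omega)$ be smooth and bounded between positive constants, with derivatives of order $j\le3$ that are $O(\sigma^{-j})$. Both functions may depend on $n$. Let $P_a$ be the probability law on the sphere with density proportional to $a$, and put
$$r=\frac\gamma{1+\gamma},\qquad\alpha=\frac{\gamma}{2+\gamma}\Big(\frac{|u|^2}r-1\Big),\qquad q_a=q-\mathcal H\log a,\qquad\delta=\frac{(\log n)^2}{n\sigma}.$$

Write $x=x_0\omega+x_\perp$ with $x_\perp\perp\omega$. Call $u$ *typical* if $\big||u|^2-r\big|\le n^{-1/2}\log n$, and call $x$ typical if $|x_0|,|x_\perp|\le\log n$. The atypical pairs have probability $O(n^{-4})$ uniformly on $\Theta_\Delta$, so they may be dropped from (18).

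Lemma 3 (see Appendix) provides a prior with the following properties at typical points. If $|x_0|>\delta$, then $s$ has the sign of $x_0$. If $|x_0|\le\delta$, then
$$s(u,x)=m(u)\,\phi_{p-1}(x_\perp)\big\{x_0+b'x+\tilde O(n^{-2}\sigma^{-3})\big\},\qquad b=\frac{1+o(1)}{2n\gamma}\big(\nabla\log a+\alpha\nabla q_a\big).\tag{20}$$
Here $\phi_{p-1}$ is the standard normal density on $\omega^\perp$, and the scalar $1+o(1)$ depends on $u$ only. The positive weight $m$ satisfies
$$m(u)\,du\le\{1+o(1)\}(1+\gamma)\sqrt\gamma\,\phi(\Delta/2)\,\Pr(d|u|)\,P_a(d\omega),\tag{21}$$
where $\Pr(d|u|)$ is the law of $|u|$ on $\Theta_\Delta$.

Let $\epsilon=\tilde O(n^{-2}\sigma^{-3})$ be twice a bound for the remainder in (20). Then $|b|+\epsilon=O(1/(n\sigma))=o(\delta)$. Let $g_u$ be the inner integral in (18), restricted to typical $x$ and divided by $m(u)$. The region $|x_0|>\delta$ contributes nothing positive to it. Integrating first over $x_0$ gives, for every rule,
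$$g_u\le\tfrac12(|b|+\epsilon)^2.\tag{22}$$

For a half-space with normal $\omega+v$, where $0\ne v\perp\omega$, put $t=\min(|v'x|,\delta)$. The same integration gives
$$g_u\le\int_{|x_\perp|\le\log n}\big\{t\,\mathrm{sign}(v'x)\,b'x+t\epsilon-t^2/2\big\}\,\phi_{p-1}(x_\perp)\,dx_\perp .$$
The component of $b$ orthogonal to $v$ drops out by symmetry, and we may then maximize the integrand over $t\ge0$. If $|v|\ge\delta$, the quadratic term is of exact order $\delta^2$ and the others are $o(\delta^2)$. Therefore, for large $n$,
$$g_u\le\tfrac12\Big(\frac{(b'v)_+}{|v|}+\epsilon\Big)^2\ \text{ always},\qquad g_u\le0\ \text{ if }|v|\ge\delta.\tag{23}$$

For typical $u$ we have $\alpha=\gamma\zeta/\{(1+\gamma)(2+\gamma)\}+\tilde O(1/n)$. By (11),
$$\tfrac12(1+\gamma)\sqrt\gamma\,\phi(\Delta/2)\,\frac{E\alpha^2}{(2n\gamma)^2}\sim\frac{c_\Delta}{4n^3}.\tag{24}$$

*Proof of Theorem 2.* Take $a=\sigma=1$. Then (18), (21), (22) and (24) give
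$$\limsup n^3G_n(\mathcal C_{all})\le \tfrac14c_\Delta\langle|\nabla q|^2\rangle.$$
By (14), this equals the lower limit in (15). $\square$

*Proof of Theorem 3.* The lower bound $3/(p+1)$ follows from (12) and Theorem 2. This settles $p=2$, so let $p\ge3$.

Write $\omega=(\sqrt{1-\omega_p^2}\,\tilde\omega,\omega_p)$, where $\tilde\omega$ is a unit vector in $\mathbb R^{p-1}$. Each $w\in\mathcal P(u)$ is a positive multiple of some $\omega+v$ with $v\perp\omega$. On the last segment, $v$ is tangent to the meridian through $\omega$, along which $\tilde\omega$ is constant. On segment $j<p$ we have $|v|\ge\max_{i>j}|\omega_i|$.

Wherever $a=a_0(\tilde\omega)$ depends on $\tilde\omega$ alone, $\nabla\log a$ is orthogonal to the meridian. Also $\mathcal H\log|\tilde\omega_i|=(1-\omega_p^2)H_i(\tilde\omega)$, with $H_i(\tilde\omega)$ formed in dimension $p-1$. Hence
$$q_a=\rho_p+(1-\omega_p^2)J(\tilde\omega),\qquad J=\sum_{i<p}\big\{(p-i)\tilde\omega_i^2-H_i(\tilde\omega)\,\tilde\omega_i\,\partial_i\log a_0\big\}.$$
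The squared derivative of $q_a$ along the meridian is $4\omega_p^2(1-\omega_p^2)J^2$. Moreover $\langle\omega_p^2(1-\omega_p^2)\rangle=(p-1)/\{p(p+2)\}$. For each of two choices of $a_0$ we show that all other contributions to (18) are $o(n^{-3})$. It then follows from (21), (23) and (24) that
$$\limsup n^3G_n(\mathcal C_\pm)\le c_\Delta\frac{p-1}{p(p+2)}\,E_{a_0}J^2,\tag{25}$$
where $\tilde\omega$ has density proportional to $a_0$ under $E_{a_0}$.

(i) *Any $p\ge3$.* Take $a=\sigma=1$. By (23), the earlier segments matter only when $|\omega_p|\le\delta$. By (22), they contribute $\tilde O(n^{-4})$, as does $\epsilon^2$. So (25) holds. Here $J-p/2$ is the function $q$ in dimension $p-1$, and (14) gives
$$E_{a_0}J^2=\frac{p^2}4+\frac{p(p-2)}{6(p+1)}=\frac{p^2}{4}\Big\{1+\frac{2(p-2)}{3p(p+1)}\Big\}.$$
This proves the upper bound stated for $p=3,4,5$.

(ii) *$p\ge6$.* Fix $\nu>0$ and let
$$a_0(\tilde\omega)=\prod_{i\le p-2}(\tilde\omega_i^2+\nu)^{-1/2},\qquad\sigma=n^{-2/5}+(1-\omega_p^2)^{1/2}.$$
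To smooth $a_0$ at the poles, take $a=1+(a_0-1)\,\beta(n^{4/5}(1-\omega_p^2))$. Here $\beta$ is smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. The conditions on $a$ are then met. Four contributions must be checked.

1. The caps $1-\omega_p^2\le2n^{-4/5}$ have measure $O(n^{-2})$, and $g_u=O(n^{-6/5})$ on them by (22). They contribute $O(n^{-16/5})$.
2. We have $\langle\epsilon^2\rangle=\tilde O(n^{-4}\langle\sigma^{-6}\rangle)=\tilde O(n^{-18/5})$. The cross term in (23) is then $o(n^{-3})$ by the Cauchy–Schwarz inequality.
3. Segment $p-1$ matters only when $|\omega_p|\le\delta$, a set of measure $\tilde O(1/n)$. There the homogeneous extension of $a$ of degree zero does not involve $\omega_p$ and increases with $|\omega_{p-1}|$. Hence $v'\nabla\log a\le0$, and (23) gives $g_u=\tilde O(n^{-3})$. The contribution is $\tilde O(n^{-4})$.
4. The remaining segments matter only when $|\omega_p|,|\omega_{p-1}|\le\delta$. Both the measure of this set and the bound (22) on it are $\tilde O(n^{-2})$.

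So (25) holds for each $\nu$. Now let $\nu\to0$. The integral of $a_0$ is of exact order $\log^{p-2}(1/\nu)$. For fixed $c>0$ and $i\le p-2$, its integral over the set where $|\tilde\omega_i|\ge c$ or $|\tilde\omega_i|\le\sqrt\nu/c$ is $O(\log^{p-3}(1/\nu))$. Thus, in probability, $\tilde\omega_{p-1}^2\to1$ and $\tilde\omega_i^2/(\tilde\omega_i^2+\nu)\to1$ for $i\le p-2$. It follows that
$$J=\sum_{i<p}(p-i)\tilde\omega_i^2+\sum_{i\le p-2}\frac{\tilde\omega_i^2}{\tilde\omega_i^2+\nu}H_i(\tilde\omega)\ \to\ 1+\frac{p-2}2=\frac p2 .$$
As $J$ is uniformly bounded, the right side of (25) tends to the right side of (12). $\square$

*Proof of Corollary 1.* Enlarging the parameter set can only lower (2). So it suffices to examine the two rules of Section 2 when $\Delta_1>\Delta$.

First let $\Delta_1\le2\Delta$. Differentiate $R_n(\Delta_1)=E\ell(\omega)$ under the integral sign. The score is $O(n^{1/2})$ in $L^2$, while $\ell(\omega)$ differs from a constant by $O(1/n)$ in $L^2$. Hence $R_n'(\Delta_1)\to-\phi(\Delta_1/2)/2$ uniformly.

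The vectors $v$ of the rules built for $\Delta$ and for $\Delta_1$ differ by $O((\Delta_1-\Delta)/n+n^{-4})$ in $L^2$, so their error rates differ by at most that order. Apply Lemma 1 at $\Delta_1$. For large $n$, the decrease of $R_n$ absorbs all terms of order $(\Delta_1-\Delta)/n$, and the guaranteed gain is unchanged up to $O(n^{-7/2})$.

If $\Delta_1\ge2\Delta$, then $\zeta>1$ with probability tending uniformly to one, because $\log4>1$. Both rules then coincide with the usual rule. Their error rates are at most $\Phi(-\Delta)+o(1)$, whereas $R_n(\Delta)\to\Phi(-\Delta/2)$. $\square$

## 4 Conclusion

With equal sample sizes and equal prior probabilities, no method of choosing a ridge parameter in $[0,1]$ lowers the maximal error rate at any Mahalanobis distance. This covers substitution, cross-validation and the bootstrap on any grid. A gain over all of $\Theta_\Delta$ is possible with other rules, but for fixed $p$ and $\Delta$ it is of order $n^{-3}$, one order below the terms in Loh's expansion. Ridge rules reach this order once the truncation at zero is removed.

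These results leave intact the large gains that ridge rules achieve at favorable parameter values. We have not determined the exact ridge constant for $p=3,4,5$, and we have not treated unequal sample sizes.

## 5 Appendix

**Lemma 3** *Let $a$ and $\sigma$ be as in Section 3. There is a prior $\pi$ for which the following hold for large $n$, uniformly over typical $u$ and $x$. The function $s$ has the sign of $x_0$ when $|x_0|>\delta$. When $|x_0|\le\delta$ it satisfies (20), with a weight $m$ that satisfies (21).*

*Proof. Step 1: the prior.* For a positive definite $Q$, let $B_Q$ be the lower triangular matrix with positive diagonal such that $B_Q'B_Q=Q$. Extend $a$ homogeneously of degree zero, and define
$$\chi(Q)=\prod_i(B_Q)_{ii}^{2\rho_i},\qquad h(Q,\xi)=\chi(Q)\,a\big((B_Q')^{-1}\xi\big).$$
The function $h$ is homogeneous of degree zero in each argument. It satisfies $h(B'QB,B'\xi)=\chi(B'B)h(Q,\xi)$ for lower triangular $B$ with positive diagonal. By (13),
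$$h(I,\omega)=a(\omega),\qquad\frac d{dt}h(I+t\omega\omega',\omega)\Big|_{t=0}=a(\omega)\,q_a(\omega).\tag{26}$$
Let $\pi$ be the law of $\eta=\sqrt\tau e$, where the unit vector $e$ has density proportional to $h(I-ree',e)$.

The density of $B$ is proportional to $\prod B_{ii}^{N-i}\exp(-\mathrm{tr}B'B/2)$. The map $B\mapsto K=B'B$ has Jacobian $2^p\prod B_{ii}^i$. So the density of $K$ is proportional to $\chi(K)$ times the $W_p(N,I)$ density. Setting $\xi=B'e$ and $Q=K-r\xi\xi'$, we obtain
$$F(u)\propto E^\circ\big\{h(Q,\xi)\exp(\sqrt\tau\,\xi'u)\big\}.\tag{27}$$
Under $E^\circ$, $K$ is $W_p(N,I)$ and $\xi$ is a square root of $K$ applied to an independent uniform unit vector. This joint law is orthogonally invariant.

Given $K$, the vector $\xi$ lies on the ellipsoid $\xi'K^{-1}\xi=1$, and its law has normalizing factor proportional to $|K|^{-1/2}$. This factor turns $W_p(N,I)$ into $W_p(N-1,I)$. In a frame whose first axis is $\hat\xi=\xi/|\xi|$, the ellipsoid condition sets the Schur complement $K_{11\cdot2}$ equal to $|\xi|^2$. The standard decomposition of a Wishart matrix now shows that $\xi$ has density proportional to $|\xi|^{N-p}e^{-|\xi|^2/2}$. It also shows that, given $\xi$,
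$$Q=\begin{pmatrix}(1-r)|\xi|^2+|U|^2&U'W^{1/2}\\W^{1/2}U&W\end{pmatrix}\tag{28}$$
in that frame, with independent $W\sim W_{p-1}(N-1,I)$ and $U\sim N_{p-1}(0,I)$.

*Step 2: derivatives of $\log F$.* Let $\big||u|^2-r\big|\le2n^{-1/2}\log n$. Let $E_u$ denote $E^\circ$ tilted by $\exp(\sqrt\tau\,\xi'u)$. Then $F(u)$ equals $E_uh$ times a function of $|u|$, and the tilt does not affect (28).

Under $E_u$, the density of $\xi/\sqrt N$ at $\vartheta$ is proportional to
$$|\vartheta|^{-p}\exp\Big[N\Big\{\log|\vartheta|-\tfrac12|\vartheta|^2+\sqrt{\tau/N}\,u'\vartheta\Big\}\Big].$$
The expression in braces has a unique maximum at $t\omega$, where $t>1$ solves $t-1/t=\sqrt{\tau/N}\,|u|$. Its Hessian there has eigenvalues $-1\pm t^{-2}<0$. Expanding the equation for $t$ about $|u|^2=r$ gives $(1-r)t^2=1+\alpha+\tilde O(1/n)$. Laplace's method and (28) yield
$$E_u\,\xi/\sqrt N=t\omega+O(1/n),\qquad E_u(Q/N,\hat\xi)=(I+\alpha\omega\omega',\omega)+\tilde O(1/n).$$
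These variables lie within $\tilde O(n^{-1/2})$ of their means, except with probability smaller than any power of $n$.

Let $\mathcal D$ denote differentiation along a simultaneous rotation of $Q$ and $\xi$. By orthogonal invariance, the corresponding rotational derivative of $E_uh$ in $u$ is $E_u\mathcal Dh$. Within $\tilde O(n^{-1/2})$ of $(I,\omega)$, the derivatives of $h$ of order $j\le3$ are $O(\sigma^{-j})$, because $\sigma\ge n^{-2/5}$. Everywhere, $h$ and $\mathcal Dh$ are $O(n)$ times a power of the condition number of $Q$. The moments of this condition number are bounded, by (28), so the exceptional event is negligible.

Taylor's theorem and (26) now give
$$E_uh=a(1+\alpha q_a)+\tilde O(n^{-1}\sigma^{-2}),\qquad\nabla E_uh=\nabla\{a(1+\alpha q_a)\}+\tilde O(n^{-1}\sigma^{-3}).$$
The radial derivative of $E_uh$ is the covariance of $h$ and $\sqrt\tau\,\omega'\xi$, which is $\tilde O(1/\sigma)$. Also $q_a=O(\sigma^{-1})$ and $\nabla q_a=O(\sigma^{-2})$. Hence
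$$\nabla\log F=\nabla\log a+\alpha\nabla q_a+\tilde O(n^{-1}\sigma^{-3}),\qquad\frac{\partial\log F}{\partial|u|^2}=\frac{nc}{|u|}+\tilde O(1/\sigma),\tag{29}$$
where $c=\sqrt{\tau/N}\,t\to\sqrt{\gamma(1+\gamma)}$.

*Step 3: the two densities.* Let $u$ and $x$ be typical. From (16), $u_\pm=u+\tilde O(1/n)$ and
$$|u_\pm|^2=\frac{|u|^2}{1+k^2}-\frac{|u|^2x_0^2}{2n}\pm\frac{|u|x_0}n+\tilde O(n^{-2}),$$
$$|u_+|^2-|u_-|^2=\frac{2|u|x_0}n\{1+\tilde O(1/n)\},\qquad\frac{u_+}{|u_+|}-\frac{u_-}{|u_-|}=\frac{x_\perp}{n|u|}+\tilde O(n^{-2}).$$
Put $b=(\nabla\log a+\alpha\nabla q_a)/(2n|u|c)$. This has the form required in (20), since $|u|c\to\gamma$. Integrating (29) from $u_-$ to $u_+$ gives
$$\log\frac{F(u_+)}{F(u_-)}=2c\Big[x_0\Big\{1+\tilde O\Big(\frac1{n\sigma}\Big)\Big\}+b'x+\tilde O(n^{-2}\sigma^{-3})\Big].\tag{30}$$
The last two terms in the square brackets are $o(\delta)$, which proves the assertion about the sign of $s$.

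When $\eta=0$, the vector $u$ is spherically distributed and independent of $x$. Integrating out $L$ by the substitution $B=\sqrt NLC$ shows that the density of $x$ is proportional to
$$(1+|x|^2/N)^{-N/2}\prod_iC_{ii}^{-2\rho_i}=e^{-|x|^2/2}\{1+\tilde O(1/n)\}.$$
Use (29) to compare $F(u_\pm)$ with $F(u/\sqrt{1+k^2})$. This gives
$$f_0F(u_\pm)=f(u)\,\phi_{p-1}(x_\perp)\,g_\pm(x_0)\Big\{1+\tilde O\Big(\frac1{n\sigma}\Big)\Big\}.\tag{31}$$
Here $g_\pm$ is the normal density with mean $\pm c/(1+|u|c)$ and variance $1/(1+|u|c)$. The factor $f(u)$ equals $a(\omega)\{1+o(1)\}$ times a function of $|u|$. Integrating (31) over $\omega$ and typical $x$ therefore gives
$$f(u)\,du\le\{1+o(1)\}\Pr(d|u|)\,P_a(d\omega).$$

For $|x_0|\le\delta$, the right side of (30) is $\tilde O(1/(n\sigma))$. So (30) and (31) give (20) with $m(u)=f(u)\,c\,g_+(0)$. Finally $c\,g_+(0)\to(1+\gamma)\sqrt\gamma\,\phi(\Delta/2)$, which proves (21). $\square$
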